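# How Much Asynchrony Can Push-Pull Tolerate? Stepsize Thresholds in Networks with Instantaneous Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—The asynchronous push-pull gradient algorithm (APPG) of Zhang and You converges linearly for smooth local functions whose sum satisfies the Polyak-Łojasiewicz condition. If every node is active at least once in any $B$ consecutive updates, the existing analysis needs a stepsize exponentially small in $B$. We determine how far this can be improved when links are instantaneous and nodes share one stepsize. Fix a connected undirected network with $n\ge6$ nodes. If it is a star or a complete graph, the largest safe stepsize has order $(\log\log B/\log B)^{n-2}$, up to a factor $\log\log B$. On every other such network it is $B^{-\Theta(1)}$. On the directed ring with $n\ge 6$ nodes it is at most $e^{-\Omega(B)}$. All divergent examples are scalar quadratics. They are convex, except that the example attaining the exponent $n-2$ has one concave local function.

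**Index Terms**—Fully asynchronous, distributed optimization, gradient tracking, lower bounds, Polyak-Łojasiewicz condition

## I. Introduction

In distributed optimization, $n$ nodes cooperate over a network to solve
$$\min_{x}\ f(x):=\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is private to node $i$. Zhang and You [1] proposed APPG for this problem. A node stores every incoming message and, whenever it is ready, averages the stored decision vectors and sums the stored gradient estimates. It needs no time stamps and never waits.

The convergence theorem of [1] rests on a mixing constant that is exponentially small in the level of asynchrony, and so is the stepsize that its proof allows. The authors expect their bound to be conservative, and their experiments show little sensitivity to a slow node. It is therefore natural to ask what uneven node speeds really cost.

To isolate this cost, we let messages arrive instantly and let an adversary choose the order of updates. Every node must be active in any $B$ consecutive updates. For a fixed network and $B\to\infty$, we obtain the following bounds on the largest safe common stepsize, where $L=\log B/\log\log B$.

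| Network | At least | At most |
|---|---|---|
| Star or complete graph, $n\ge4$ | $cL^{-(n-2)}$ | $CL^{-(n-2)}\log\log B$ |
| Any other connected undirected graph, $n\ge6$ | $cB^{-(n+1)}$ | $B^{-c}$ |
| Directed ring, $n\ge6$ | positive, by [1] | $e^{-cB}$ |

Thus the exponential dependence in [1] cannot be removed for general digraphs. With instantaneous links it can be removed on every undirected graph, and the server and all-to-all architectures are exponentially more tolerant than all the others. Deleting one edge from a complete graph, or adding one to a star, changes the regime.

Section II reviews related work. Section III describes the model, and Section IV states the results. Section V studies the mixing of the buffers. Sections VI and VII prove convergence and divergence, and Section VIII concludes.

## II. Related Work

APPG is an asynchronous version of the push-pull method [2], [3]. Its analysis [1] and that of ASY-SONATA [4] cover general digraphs and delays, with exponentially small stepsizes. Wu et al. [5] discuss this drawback and obtain delay-free stepsizes for decentralized gradient descent, which converges only to an approximate solution. We know of no earlier stepsize bound for APPG that is subexponential in $B$, or of a converse to the bound in [1].

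Related negative results vary the graph or its weights. Olshevsky and Tsitsiklis [6] show that equal-neighbor averaging can be exponentially slow in $n$ on switching graphs. Wang et al. [7] show that stochastic push-pull can lose its linear speedup under periodic weights. Here the graph is fixed, the weights are those prescribed by APPG, and only the order of updates varies.

Several of our tools have precedents. Coppersmith, Tetali and Winkler [8] proved that an adversarial scheduler cannot keep two random walks on an undirected graph apart for long. Lemma 1 is a variant in which one walk is arbitrary. The variation in Section V-B is analogous to Chazelle's $s$-energy [9], whose bounds concern symmetric exchanges and are polynomial in the inverse of the smallest weight. Lemma 5 uses the classical rising-sun argument. The use of an absolute probability sequence with a small-gain argument follows [1].

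**Notation:** $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the all-ones vector, and $\operatorname{osc}(u)=\max_{i,j}\|u_i-u_j\|$. For a stack of vectors, $\|w\|_1=\sum_i\|w_i\|$. Positive constants $c,C$ may change from line to line. They depend only on the graph and on the parameter $\alpha$ below.

## III. APPG with Instantaneous Links

### A. Problem formulation

The graph $\mathcal G$ is connected and undirected, except in Section VII-D. Node $i$ has $d_i$ out-neighbors, and $\mathcal N_i$ consists of them and $i$. We normalize the smoothness constant to one and fix $\alpha\in(0,1/2]$.

**Assumption 1.** Each $\nabla f_i$ is 1-Lipschitz. The sum $f$ attains its minimum $f^\star$ and satisfies the Polyak-Łojasiewicz (PL) condition $2\alpha(f-f^\star)\le\|\nabla f\|^2$.

**Assumption 2.** At event $k=1,2,\dots$, one node $i_k$ updates, or *fires*. Its message arrives before event $k+1$. Every node fires in any $B$ consecutive events.

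In [1], the time between two updates of a node lies in $[\underline\tau,\bar\tau]$. This gives $B=O(n\bar\tau/\underline\tau)$. Conversely, equally spaced events give $\bar\tau/\underline\tau\le B$. Hence $B$ is the speed ratio, up to a factor of order $n$.

From any starting time, we cut the schedule into *rounds*, which are successive shortest intervals in which every node fires. An *epoch* consists of $n$ rounds. If only the nodes of a set $U$ fire, *$U$-rounds* are defined in the same way.

### B. The algorithm

Let $m_i$ be the number of messages in the buffer of node $i$. Let the *value* $u_i$ be the average of their first components, and let the *mass* $w_i$ be the sum of their second components. Initially, each node $j$ sends $(x_j(0),\nabla f_j(x_j(0))/(d_j+1))$ to $\mathcal N_j$. At event $k$, node $i=i_k$ computes
$$x_i(k)=u_i(k-1),\quad \delta_k=\nabla f_i(x_i(k))-\nabla f_i(x_i(k-1)),\quad y_k=w_i(k-1)+\delta_k.\tag{2}$$
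It empties its buffer and sends $(x_i(k)-\gamma y_k,\ y_k/(d_i+1))$ to $\mathcal N_i$. This is Algorithm 1 of [1] with a common stepsize $\gamma$. In matrix form,
$$u(k)=A_k\big(u(k-1)-\gamma e_{i_k}y_k\big),\qquad w(k)=P_k\big(w(k-1)+e_{i_k}\delta_k\big).\tag{3}$$
For $j\in\mathcal N_{i_k}$, row $j$ of $A_k$ is $(1-1/m_j(k))e_j^{\mathsf T}+e_{i_k}^{\mathsf T}/m_j(k)$. Column $i_k$ of $P_k$ is the uniform distribution on $\mathcal N_{i_k}$. The other rows of $A_k$ and columns of $P_k$ are those of the identity. At all times $m_i\le2B$ and
$$\sum_iw_i=\sum_i\nabla f_i(x_i).\tag{4}$$

### C. The idea

On an undirected graph, masses mix in a number of rounds independent of $B$. Values do not, because a large buffer protects its average against later messages. The adversary can use this to keep two different values alive.

A node loses its protection when it fires, so each value must be renewed by a neighbor that fires many times. On a star or a complete graph, the renewal of one value is heard by the holder of the other. Successive renewals must then be shorter and shorter, which can continue for only about $L$ rounds. On any other graph, one renewal can be hidden, and the two values survive for polynomially many rounds.

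## IV. Stepsize Thresholds of APPG

Let $\gamma^\star(\mathcal G,B)$ be the supremum of all $\bar\gamma$ with the following property. For every $\gamma\in(0,\bar\gamma)$, every initial point, and all functions and schedules satisfying Assumptions 1 and 2, the iterates $x_i(k)$ converge to a common minimizer.

**Theorem 1.** Fix $\mathcal G$, let $B$ be sufficiently large, and put $L=\log B/\log\log B$.

(a) If $\mathcal G$ is a star or a complete graph with $n\ge4$, then
$$cL^{-(n-2)}\le\gamma^\star\le CL^{-(n-2)}\log\log B.$$

(b) If $\mathcal G$ is any other connected undirected graph with $n\ge6$, then $cB^{-(n+1)}\le\gamma^\star\le B^{-c}$.

(c) If $\mathcal G$ is the directed ring with $n\ge6$, then $\gamma^\star\le e^{-cB}$.

This follows from the next two results.

**Theorem 2.** Let $\mathcal G$ be connected and undirected with $n\ge2$, and let Assumptions 1 and 2 hold with $B\ge16$. Put $V=L^{n-2}$ for a star or a complete graph, and $V=B^{n+1}$ otherwise. If $0<\gamma\le c/V$, there is a minimizer $x^\star$ such that $\|x_i-x^\star\|=O((1-c\gamma)^t)$ after $t$ rounds, for all $i$.

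**Theorem 3.** In each case below and for every sufficiently small $\gamma>0$, there are an initial point and a schedule satisfying Assumption 2 for which the iterates are unbounded.

(a) $\mathcal G$ is connected and undirected with $n\ge6$. One suitably chosen node has the function $x^2/2$, and the others have zero. Here $B\le\gamma^{-C}$, unless $\mathcal G$ is a star or complete, in which case $\log B\le C\gamma^{-1}\log\gamma^{-1}$.

(b) $\mathcal G$ is a star or complete with $n\ge4$. The functions are fixed scalar quadratics satisfying Assumption 1, one of them concave. Here $\log B\le C(\gamma^{-1}\log\gamma^{-1})^{1/(n-2)}\log\gamma^{-1}$.

(c) $\mathcal G$ is the directed ring with $n\ge6$, and every $f_i$ is $x^2/2$. Here $B\le C\log\gamma^{-1}$.

*Proof of Theorem 1:* The lower bounds are Theorem 2. For the upper bounds, apply Theorem 3(b) with $\gamma=C'L^{-(n-2)}\log\log B$ and $C'$ large, Theorem 3(a) with $\gamma=B^{-1/C}$, and Theorem 3(c) with $\gamma=e^{-B/C}$. ∎

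Zero delays and equal stepsizes are admissible in [1], so Theorem 3 also limits the general model considered there. By part (a), no undirected network with $n\ge6$ has a threshold independent of $B$, even for convex functions.

## V. Mixing of the Buffers

### A. Routes and masses

A *route* occupies one node at each time. It stays there until that node, say $i$, fires. It then *uses* this event and moves to a node of $\mathcal N_i$.

A *token* is a random route that makes each choice uniformly. Its distribution evolves by $P_k$. Whatever the schedule, its successive choices form the random walk on $\mathcal G$ with a loop at each node. Run backward in time, the matrices $A_k$ define another random route, which we call a *tracer*.

**Lemma 1.** Given a route $R$ and a node $j$, some route that starts at $j$ at the same time meets $R$ within $n-1$ rounds, after using at most $n-1$ events.

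*Proof:* We maintain a set $S$ of nodes, each currently occupied by a route from $j$. Initially $S=\{j\}$. Until $R$ is met, let $U$ be the component of $\mathcal G-S$ containing $R$, and discard the nodes of $S$ not adjacent to $U$. By connectivity, $S$ remains nonempty.

While no node of $S$ fires, $R$ either stays in $U$ or enters $S$. When $i\in S$ fires, extend its route in all possible ways and add $\mathcal N_i$ to $S$. Since $i$ has a neighbor in $U$, either $R$ is met or $U$ shrinks. Such an event occurs in every round, at most $n-1$ of them are needed, and our routes use no other events. ∎

**Lemma 2.** The following hold with constants independent of $B$.

(a) A token uses at most $C$ events per round in expectation.

(b) During an epoch, a token shares an event with any given route with probability at least $n^{-n}$.

(c) Let $\xi(k)=P_k\xi(k-1)$ and $\mathbf 1^{\mathsf T}\xi(k_0)=0$. Then $\|\xi\|_1$ contracts by $1-n^{-n}$ in every epoch, and $\sum_{k>k_0}\|\xi_{i_k}(k-1)\|\le C\|\xi(k_0)\|_1$.

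*Proof:* The node that ends a round fires only once in it. The number of events used is therefore at most one plus the hitting time of that node, which gives (a).

For (b), the token follows the route of Lemma 1 with probability at least $n^{-n}$. After the meeting, both routes use the next firing of their common node.

For (c), run two tokens independently until they meet, and together afterwards. By (b), this coupling gives the contraction. The bound on the sum then follows from (a). ∎

**Lemma 3.** Let $g(k)\in[-1,1]^n$ change only in coordinate $i_k$ at event $k$. Let $w$ follow (3) with $\delta_k=g_{i_k}(k)-g_{i_k}(k-1)$. Then $\|w(k)\|_1\le\|w(k_0)\|_1+C$ for all $k\ge k_0$.

*Proof:* By linearity we may take $w(k_0)=0$. We prove a bound $C_p$ by induction on the size $p$ of the set $U$ of firing nodes, with $C_0=0$. Without its last event, a $U$-round involves fewer than $p$ nodes. Its inputs thus contribute a vector of norm at most $C_{p-1}+2$ at its end. The same holds for a final incomplete round.

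Suppose $p<n$. By following a shortest path, a token leaves $U$ for good within $n$ $U$-rounds with probability at least $n^{-n}$. A geometric series therefore bounds the masses in $U$. For $j\notin U$, let $H_j(i)$ be the probability that $j$ is the first node outside $U$ visited by the walk from $i$. The quantity $\sum_iH_j(i)(w_i-g_i)$ is conserved, which bounds $w_j$.

Suppose $p=n$, and let $v(k)$ be the distribution of some token. From the contribution of each round, subtract its sum times $v$. The remainders decay geometrically by Lemma 2(c). The subtracted terms add up to $v(k)\mathbf 1^{\mathsf T}(g(k)-g(k_0))$, which is bounded. ∎

### B. Variation of the values

Run (2)–(3) with $\gamma=0$ from any time, with scalar data $x_i,u_i\in[0,1]$. Let $o_t$ be $\operatorname{osc}(u)$ at the start of round $t$. The range of $u$ never expands. We show that, with $V$ as in Theorem 2,
$$\sum_to_t+\sum_k|x_{i_k}(k)-x_{i_k}(k-1)|\le CV.\tag{5}$$

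**Lemma 4.** On every connected undirected graph, (5) holds with $V=B^{n+1}$.

*Proof:* A tracer selects each message in a buffer with equal probability. It therefore retraces a given route that uses at most $n-1$ events with probability at least $(2B)^{-n}$.

Fix a node $j$ at the start of an epoch. Call a node-time pair *near* if such a route from $j$ reaches it. By Lemma 1, a tracer started at the end of the epoch must visit a near pair. By the Markov property at its first such visit, it ends at $j$ with probability at least $(2B)^{-n}$.

Hence $\operatorname{osc}(u)$ contracts by $1-(2B)^{-n}$ per epoch, and $\sum_to_t\le CB^n$. Round $t$ has at most $B$ events. Each changes $x$ by at most $o_{t-1}$, or by at most one in the first round. ∎

**Lemma 5.** On a star or a complete graph, (5) holds with $V=L^{n-2}$.

*Proof:* Consider an interval in which only a set $U$ of $p$ nodes fires. The values on $U$ evolve autonomously, and the induced graph is edgeless, a star, or complete. Let $V_p$ be the supremum of the second sum in (5) over such intervals, for data in $[0,1]$ on $U$.

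In the edgeless case each $x_i$ changes at most once. For two adjacent nodes, every change of the firing node halves their gap, because the listener holds a single message. Apart from the first event, $x$ changes only at these times. Thus $V_2\le C$, and the lemma holds for $n=2$.

Let $p\ge3$ and let the induced graph be connected. From now on, $o_t$ refers to $U$ and to $U$-rounds. Call every event *central* in the complete case, and every firing of the center central in the star case. Let $\ell_t\in[1,B]$ count the central events in round $t$. We claim that
$$o_{t+1}\le(1-\theta_t/2)\,o_{t-1},\qquad\theta_t=\frac{\ell_t}{2(\ell_{t-1}+\ell_t)}.\tag{6}$$

Normalize the range at the start of round $t-1$ to $[0,1]$. By reflection, assume that the values sent at central events of round $t$ have mean at least $1/2$. List the central values of both rounds, replace those of round $t-1$ by zero, and subtract $\theta_t$ from each. The partial sums start at zero, are negative during round $t-1$, and end nonnegative. Their maximum is thus attained at an event of round $t$. Within these two rounds, every block of consecutive central values ending at that event has mean at least $\theta_t$.

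Just after that event, each buffer in $U$ consists of such a block and at most one further, nonnegative, value. All values on $U$ are then at least $\theta_t/2$, which proves (6).

Choose $N=O(L)$ with $N^N\ge B$. Over any $N$ consecutive rounds, the AM–GM inequality gives
$$4\sum_t\theta_t\ge\sum_t\min\{1,\ell_t/\ell_{t-1}\}\ge\min\{1,NB^{-1/N}\}=1.$$
Applying (6) along the better parity of $t$ gives a contraction by $e^{-1/16}$ in $N+1$ rounds. Therefore $\sum_to_t\le CL$.

Finally, each round consists of an interval with fewer than $p$ firing nodes and at most one more event. At the start of round $t$, all $x_i,u_i$ with $i\in U$ lie in an interval of length $o_{t-1}$, taken to be one for the first round. The round contributes at most $(V_{p-1}+1)o_{t-1}$. Hence $V_p\le CL(V_{p-1}+1)$, and $V_n\le CL^{n-2}$. ∎

## VI. Proof of Theorem 2

Every sequence of row-stochastic matrices has an absolute probability sequence, that is, stochastic vectors with $\pi(k)^{\mathsf T}A_k=\pi(k-1)^{\mathsf T}$ [10, Theorem 4.2]. Define
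$$\bar x(k)=\pi(k)^{\mathsf T}u(k),\quad v(k)=P_k\cdots P_1\mathbf 1/n,\quad g_k=\sum_i\nabla f_i(x_i(k)),\quad\xi(k)=w(k)-v(k)g_k.$$
Write $\pi_k=\pi_{i_k}(k-1)$ and $v_k=v_{i_k}(k-1)$. By (3) and (4), $\xi$ has zero sum and
$$\xi(k)=P_k\big[\xi(k-1)+(e_{i_k}-v(k-1))\delta_k\big].\tag{7}$$
If $\varepsilon_k$ denotes coordinate $i_k$ of the bracket, then
$$y_k=v_kg_k+\varepsilon_k,\qquad\bar x(k)=\bar x(k-1)-\gamma\pi_ky_k.\tag{8}$$

Let $\phi=\sqrt{f-f^\star}$. Smoothness gives $\|\nabla f\|\le\sqrt{2n}\,\phi$, so $\phi$ is Lipschitz. The descent lemma and the PL condition give $\phi(x-\eta\nabla f(x))\le(1-\alpha\eta/2)\phi(x)$ for $0\le\eta\le1/n$.

Let $\bar x_t$, $\xi_t$ and $O_t=\operatorname{osc}(u)$ be taken at the start of epoch $t$, and put $\phi_t=\phi(\bar x_t)$. With sums over that epoch, define
$$D_t=\sum\|x_{i_k}(k)-x_{i_k}(k-1)\|,\qquad S_t=\sum\|y_k\|,\qquad E_t=\|\xi_t\|_1+\sum\|\varepsilon_k\|,$$
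and $H_t=O_t+D_t+E_t$. Each node fires in the epoch, so throughout it
$$\|x_i(k)-\bar x_t\|\le O_t+\gamma S_t+D_t.\tag{9}$$
Thus $\|g_k-\nabla f(\bar x_t)\|$ is at most $n$ times the right side.

Over the epoch, $\sum v_k\le C$ by Lemma 2(a). The sum $\sum\pi_kv_k$ is the expected number of events shared by an independent token and tracer. It lies in $[n^{-n},C]$ by Lemma 2(b). For $\gamma\le c$, (8) and (9) now yield
$$S_t\le C(\phi_t+H_t),\qquad\phi_{t+1}\le(1-c\gamma)\phi_t+C\gamma H_t.\tag{10}$$

Let $F_t=\phi_t+O_t+\|\xi_t\|_1+\max_i\|x_i-\bar x_t\|$, evaluated at the start of epoch $t$. By (9) and (10), $F_t\le C(\phi_t+H_t)$. In what follows, sums run over $t_0\le t\le t_1$.

By (3), the pair $(x,u)$ is a superposition of runs with $\gamma=0$. These start from the data at epoch $t_0$ and from the impulses $-\gamma A_ke_{i_k}y_k$. Applying (5) to each run, and Lemma 2(c) to each input of (7), gives
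$$\sum(O_t+D_t)\le CV\Big(F_{t_0}+\gamma\sum S_t\Big),\qquad\sum E_t\le C\Big(F_{t_0}+\sum D_t\Big).$$
By (10), $\sum\phi_t\le C\phi_{t_0}/\gamma+C\sum H_t$. Combining these bounds,
$$\sum H_t\le CVF_{t_0}+CV\gamma\sum H_t.$$

If $CV\gamma\le1/2$, the last term can be absorbed. Letting $t_1\to\infty$, we obtain $\sum_{t\ge t_0}F_t\le(C/\gamma)F_{t_0}$ for every $t_0$. These tails therefore contract by $1-\gamma/C$ per epoch, so $F_t$, $H_t$ and $S_t$ are $O((1-c\gamma)^t)$. By (8), $\bar x_t$ converges at this rate, and its limit is a minimizer because $\phi_t\to0$. Inequality (9) completes the proof. ∎

## VII. Proof of Theorem 3

### A. Bursts

Let $f_i(x)=h_ix^2/2$ with $|h_i|\le1$. For a fixed schedule, APPG is then linear in the state $\zeta=(x,u,w)$, which we measure in the maximum norm. In this section, constants may depend on design parameters that are fixed before $\gamma\to0$. Until Section VII-D, let $s=\lceil\gamma^{-2}\rceil$. The *burst* $i^M$ consists of $M$ consecutive firings of node $i$.

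**Lemma 6.** Let $M\ge s$, $y=w_i+h_i(u_i-x_i)$ and $z=u_i-\gamma(1+1/d_i)y$. The burst $i^M$ satisfies $\sum|y_k|\le C|y|$ and has the following effects.

(a) Up to $O(\gamma\|\zeta\|)$, it sets $w_i=0$ and adds $y/d_i$ to the mass of each neighbor.

(b) Up to $O(\gamma^2\|\zeta\|)$, it sets $u_i=z$. To the same accuracy, a neighbor $j$ with $m_j=O(M/s)$ is *overwritten* by $z$, and a neighbor with $m_j\ge sM$ is *protected*, meaning that it keeps its value.

*Proof:* After the first firing, node $i$ holds only its own message. By (2), the $y_k$ form a geometric sequence with first term $y$ and ratio $1/(d_i+1)-\gamma h_i$. Summing it gives (a) and the new $u_i$. The $M$ values sent have mean $z+O(\gamma^2\|\zeta\|)$, and they carry weight $M/(M+m_j)$ at a neighbor $j$. ∎

### B. Proof of Theorem 3(a)

We keep two values alive. The only gradient is evaluated at the first, but moves the second more than twice as fast. The second value overshoots the minimizer and is then copied to all nodes.

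*Choice of nodes.* Among the nodes whose removal leaves $\mathcal G$ connected, let $p$ have the least degree $d$. Put $h_p=1$ and $h_i=0$ otherwise. We claim that
$$\sum_i(d_i+1)>\tfrac{19}4d+\tfrac{15}2.\tag{11}$$
If $d=1$, the left side is at least $3n-2\ge16$. If $d\ge2$, all degrees are at least two. A spanning tree containing all edges at $p$ has at least $d$ leaves, each of degree at least $d$ in $\mathcal G$. The left side is then at least $(d+1)^2+3(n-d-1)\ge d^2-d+16$. Since $d^2-\frac{23}4d+\frac{17}2$ has negative discriminant, (11) follows.

Choose edges $pp'$ and $rr'$ with $r\notin\{p,p'\}$ and $r'\ne p$. If $\mathcal G$ is neither complete nor a star, we also require that $r'$ is not adjacent to $p$. This is possible for the following reason. If $p$ were adjacent to every node, all other nodes would be removable and $\mathcal G$ would be complete. So $p$ has a non-neighbor. If no choice had $r\ne p'$, then $p$ and all its non-neighbors would have the same single neighbor, and $\mathcal G$ would be a star.

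*The schedule.* Fix a walk $j_1=r,j_2,\dots,j_\ell=r'$ in $\mathcal G-p$ and a number $T$, both specified below. Put $N=\lceil T/\gamma\rceil$. Let $\sigma_t=s^{2(N-t)}$ for a star or a complete graph, and $\sigma_t=1$ otherwise. *Cycle* $t=0,\dots,N-1$ has five steps:

1. Node $p'$ fires once.
2. Node $p$ fires $s$ times.
3. Node $p'$ fires $\sigma_ts^{\ell+1}$ times.
4. All nodes except $p$ and $r$ fire once, in a fixed order.
5. For $l=1,\dots,\ell-1$, node $j_l$ fires $s^l$ times. Then $r'$ fires $\sigma_{t+1}s^{\ell+2}$ times.

A *period* is a spreading phase followed by the $N$ cycles. In the spreading phase, all nodes except $r$ fire once. Bursts of lengths $s,s^2,\dots$ then follow a walk from $r$ to $r'$ that visits every node. The last burst is extended, if necessary, to length $\sigma_0s^{\ell+2}$.

The schedule repeats this period, whose length is at most $\sigma_0\gamma^{-C}$. This gives the stated bounds on $B$.

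*One cycle.* Cycle $t$ starts with $m_p\ge s$ and $m_r\ge\sigma_ts^{\ell+2}$. Write $Z=u_p$, $X=u_r$ and $\omega=(w_i)_{i\ne p}$.

Steps 2 and 3 pass $Z$ to $p'$ and back, while $r$ is protected. After step 4, all buffers except those of $p$ and $r$ have at most $n$ messages. Each burst of step 5 therefore overwrites the next node, so $X$ travels along the walk and returns to $r$. Node $p$ is protected meanwhile: either it does not hear $r'$, or the last burst has length $\sigma_ts^\ell$.

By (4), the burst of $p$ has $y=Z-\mathbf 1^{\mathsf T}\omega'+O(\gamma^2\|\zeta\|)$, where $\omega'$ is $\omega$ after step 1. The other nodes only forward mass. Given $\epsilon>0$, let the walk cover $\mathcal G-p$ so often that a token reaches $p$ during step 5 with probability at least $1-\epsilon$, wherever it starts. Lemma 6 gives
$$\begin{aligned}Z^+&=Z-\gamma(\kappa_ZZ+\psi_1\omega)+O(\gamma^2\|\zeta\|),\\X^+&=X-\gamma(\kappa_XZ+\psi_2\omega)+O(\gamma^2\|\zeta\|),\\\omega^+&=Q(Z,\omega)+O(\gamma\|\zeta\|).\end{aligned}\tag{12}$$
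Here $\kappa_Z$ and $\kappa_X$ are the expected numbers of events used in steps 2–3 and in step 5 by a token starting at $p$, in the limit of long bursts. The linear maps $\psi_1,\psi_2,Q$ do not depend on $\gamma$. Since hitting times of $p$ are bounded, $\|\psi_1\|,\|\psi_2\|\le C_0$ and $\|Q\|\le C_0\epsilon$, with $C_0$ independent of the walk.

*The two gains.* Since $d_{p'}\ge2$,
$$\kappa_Z=\frac{d+1}d+\frac1d\Big(1+\frac1{d_{p'}}\Big)\le\frac{d+5/2}d.$$
The token's walk has stationary measure proportional to $d_i+1$. By the return-time formula, it takes $\sum_i(d_i+1)/d$ steps on average to leave $p$ and come back.

If the order in step 4 is uniformly random, the token uses at least $l$ of its events with probability at most $1/l!$. We may thus fix an order for which it uses at most $e-1<7/4$ of them on average. Consequently,
$$\kappa_X\ge\frac1d\sum_i(d_i+1)-\kappa_Z-\frac74-C_0\epsilon.$$
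By (11), $\kappa_X-2\kappa_Z$ is bounded below by a positive constant for all small $\epsilon$.

*One period.* Let a period start from a state $\zeta_0$ with $u_r=X_0$. The spreading phase makes all $x_i,u_i$ equal to $X_0+O(\gamma\|\zeta_0\|)$. This uses the protection of $r$, except in the first period, where we take all $x_i(0)=1$.

In each cycle, $\|u\|_\infty$ grows by $O(\gamma\|\zeta\|)$. The last line of (12) and (4) control the masses. Gronwall's inequality thus gives $\|\zeta\|=O(\|\zeta_0\|)$ throughout the period. For small $\epsilon$, it follows that in cycle $t$
$$\omega=\omega^\ast Z+O\big((\gamma+2^{-t})\|\zeta_0\|\big),$$
where $\omega^\ast=Q(1,\omega^\ast)$ and $\|\omega^\ast\|\le2C_0\epsilon$.

Fix $\epsilon$ so that $\kappa_1=\kappa_Z+\psi_1\omega^\ast$ and $\kappa_2=\kappa_X+\psi_2\omega^\ast$ satisfy $\kappa_2>2\kappa_1>0$. Then fix $T$ so that
$$\lambda:=\frac{\kappa_2}{\kappa_1}\big(1-e^{-\kappa_1T}\big)-1>1.$$
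Summing (12) over the cycles gives, at the end of the period,
$$u_r=-\lambda X_0+O(\gamma\|\zeta_0\|),\qquad\|\zeta\|\le C|X_0|+O(\gamma\|\zeta_0\|).$$
The second bound holds because both the final $\omega$ and $\gamma\sum|y_k|$ obey it.

For large fixed $K$ and small $\gamma$, the condition $\|\zeta\|\le K|u_r|$ therefore holds initially and after each period. In each period $|u_r|$ grows by a factor at least $(1+\lambda)/2$. ∎

### C. Proof of Theorem 3(b)

We make one node alternate between two values about $N^{n-2}$ times, using only $O(N)$ scales of burst length. A concave function at that node pushes the values apart at each alternation.

Let the *hub* $o$ be adjacent to all other nodes. Call these nodes *leaves*, also in the complete graph, and number them $0,\dots,q$, where $q=n-2\ge2$. Put
$$h_o=-1,\qquad h_0=\frac q{q+1},\qquad h_q=1,\qquad h_1=\dots=h_{q-1}=0.$$
Then $f=h_0x^2/2$ satisfies Assumption 1. Start with all $x_i(0)=1$. Let $T=\lceil8\gamma^{-1}\ln\gamma^{-1}\rceil$ and $N=\lceil(q!\,T)^{1/q}\rceil$. Note that $\gamma N\to0$ and $T/s=O(\gamma N)$.

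*Operations.* A leaf $j$ has *level* $\ell$ if $s^\ell\le m_j\le2s^\ell$. The initial buffers count as level zero. For $\ell\ge2$, the operation $\mathsf{Op}(i,J,\ell)$ fires each leaf of $J$ once, then leaf $i$ $s$ times, and then the hub $s^\ell$ times. We always choose $\ell$ different from the levels of the leaves that do not fire.

By Lemma 6, the operation broadcasts a value $u_i+O(\gamma\|\zeta\|)$. The hub, the leaves in $J\cup\{i\}$, and all leaves of lower level take this value, and those leaves get level $\ell$. Leaves of higher level keep their values. Both statements hold up to $O(\gamma^2\|\zeta\|)$.

The schedule consists of *stages* of $O(T)=o(s)$ operations, each beginning by overwriting all leaves. Operations of lower level therefore never change the level of a leaf.

*One stage.* Let $X$ be a leaf value of largest modulus. Assume that all levels are below $\Lambda=2N+5$ and that $\|\zeta\|\le K|X|$, for a constant $K$ fixed below. A stage has four parts.

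1. Each leaf performs one operation with $J=\emptyset$, starting with the holder of $X$, at levels $\Lambda,\dots,\Lambda+q$. All $x_i$ become $X+O(\gamma|X|)$. All leaves hold one value $X'$, up to $O(\gamma^2|X|)$. By (4) and Lemma 6(a), some leaf $j^\ast$ has $|w_{j^\ast}|\ge|X|/(2n)$.

2. Perform $\mathsf{Op}(j^\ast,\emptyset,\Lambda+q\pm1)$, with a sign to be chosen. Its two bursts have $y=w_{j^\ast}$ and $y=w_{j^\ast}/d_{j^\ast}$, up to $O(\gamma|X|)$. The broadcast value $X''$ thus satisfies $|X''-X'|=\Theta(\gamma|X|)$. With the plus sign all leaves take $X''$. With the minus sign only $j^\ast$ does.

3. Perform three operations at levels $2N+4$, $2N+3$ and $2N+2$. They copy $j^\ast$ to $q$, then a leaf other than $j^\ast$ and $q$ to $0$, and then $q$ to $\{1,\dots,q-1\}$.

4. Write the level of leaf $j\ge1$ as $2b_j+2$, so that initially all $b_j=N$. Repeat the following *step* $T$ times. Take the least $j\geq 1$ with $b_j>0$, and perform
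$$\mathsf{Op}(0,\emptyset,2b_j+1),\qquad\mathsf{Op}(j,\{1,\dots,j-1\},2b_j).$$

A step renews the value of leaf $0$ and copies that of leaf $j$ to leaves $1,\dots,j$. It replaces $b_1,\dots,b_j$ by $b_j-1$. This rule enumerates all tuples $0\le b_1\le\dots\le b_q\le N$, so $\binom{N+q}q-1\ge T$ steps are available.

*The difference of the two runs.* Compare the two signs in part 2. Every node fires in part 3, so both runs then have the same buffer sizes. In part 4, their difference is thus itself a solution of (2)–(4).

During parts 2 and 3 the two states differ by $O(\gamma|X|)$. The shifts of values in Lemma 6 therefore agree up to $O(\gamma^2|X|)$. Divide the difference by its value at leaf $0$, which has order $\gamma|X|$. The resulting solution starts part 4 with $u_0=1$ and $\|\zeta\|=O(1)$. Its other values, as well as $x_o$ and $x_q$, are $O(\gamma)$.

For this solution, let $a_t$ be $u_0$ at the start of step $t$, so that $a_0=1$. Let $\bar a_t=\max_{l\le t}|a_l|$, and let $M_t$ be the largest state norm up to the end of step $t$. We show that
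$$a_t\ge\tfrac12(1+\gamma/2)^t.\tag{13}$$

At the start of a step, the value of a leaf $j\ge1$ has been rebroadcast at most $N$ times, since its level falls each time. It has also suffered at most $2T$ errors of size $O(M_t/s)$. Hence it is $O(\gamma NM_t)$, as is the value of the hub. All $x_i,u_i$ are therefore bounded by $C\bar a_t+C\gamma NM_t$. Lemma 3 gives a bound of the same form for the masses, so
$$M_t\le C\bar a_t.\tag{14}$$

Next, compare the gradients $g_i=h_ix_i$ with reference gradients $g_i^\circ$. In step $t$, let $g_0^\circ=h_0a_t$. Let $g_o^\circ$ switch from $0$ to $-a_t$ at the start of the first hub burst, and back to $0$ at the start of the second. The other reference gradients vanish, and $g^\circ_0=g_0$ before the first step. Then $g-g^\circ=O(\gamma NM_t)$.

We split the masses into three components.

- The first starts at $g-g^\circ$ and is driven by its increments. By Lemma 3, it is $O(\gamma NM_t)$.

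- The second is restarted in step $t$ with mass $a_t/(q+1)$ at each of the leaves $1,\dots,q$, and is driven by $g_o^\circ$. Leaf $0$ fires with zero mass. The hub then distributes $-a_t$ equally among the $q+1$ leaves, so leaves $1,\dots,j$ also fire with zero mass. The second hub burst restores the starting masses. The errors here are exponentially small in $s$.

- The remainder has zero sum. It evolves by $P_k$, apart from a zero-sum input at the start of each step. This input is $O(1)$ for $t=0$. Later it is $O(\gamma M_t)$, because $a_t-a_{t-1}=O(\gamma M_t)$. Lemma 2(c) bounds its total contribution to $\sum|y_k|$.

In the operation that renews leaf $0$, the second component contributes $y=0$ to the leaf burst and $y=-a_t$ to the hub burst. With $\kappa=n/(n-1)$, Lemma 6 and (14) give
$$a_{t+1}=a_t+\gamma\kappa a_t+\gamma\rho_t,\qquad\sum_{l\le t}|\rho_l|\le C+C\gamma N\sum_{l\le t}\bar a_l.$$

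Put $\Sigma_t=1+\gamma\kappa\sum_{l<t}a_l$, and suppose that $\Sigma_l/2\le a_l\le2\Sigma_l$ for all $l<t$. Then $\Sigma_l$ increases and $\bar a_l\le4a_l$. Hence $|a_t-\Sigma_t|\le C\gamma N\Sigma_t\le\Sigma_t/2$. By induction these bounds always hold, and $\Sigma_{t+1}\ge(1+\gamma/2)\Sigma_t$. This proves (13).

*Completing the schedule.* By (13), the two runs end at least $c\gamma^{-2}|X|$ apart at leaf $0$. In one of them, some leaf value thus reaches modulus $|X|/\gamma$ at the end of an operation. Choose that run and end the stage at the first such time. This occurs in part 4, where all levels are below $\Lambda$.

Let $X^+$ be the new leaf value of largest modulus, and let $M$ be the largest state norm in the stage. Throughout the stage, all $x_i,u_i$ are bounded by $|X^+|+K|X|+C\gamma M$. Lemma 3 and $|X|\le\gamma|X^+|$ give
$$M\le C_1\big(|X^+|+K\gamma|X^+|+\gamma M\big),$$
with $C_1$ independent of $K$. Fix $K\ge3C_1$, large enough for the initial state. For small $\gamma$, the hypotheses of a stage then hold again, with $|X^+|\ge|X|/\gamma$. The iterates are therefore unbounded.

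Every node fires in every stage, and a stage has at most $s^{2N+C}$ events. Hence $\log B\le CN\log\gamma^{-1}$, as claimed. ∎

### D. Proof of Theorem 3(c)

On the ring $i\to i+1$, with indices modulo $n$, Lemma 1 fails and two masses can chase each other. Now let $s=\lceil14\ln\gamma^{-1}\rceil$. The block $\mathsf E_j$ fires $j$ and $j+1$ alternately, $s$ times each.

During $\mathsf E_j$, node $j$ hears no other node, so its $y_k$ are geometric with ratio $1/2-\gamma$. After its first firing, node $j+1$ follows a fixed linear recursion driven by node $j$, with eigenvalues tending to $1/2$ as $\gamma\to0$. Up to an error $O((3/4)^s\|\zeta\|)=O(\gamma^4\|\zeta\|)$, the block therefore sets $x$ and $u$ at both nodes to
$$z=u_j-\frac{\gamma(w_j+u_j-x_j)}{1/2+\gamma}$$
and empties their masses. By (4), it adds $w_j+w_{j+1}+(z-x_j)+(z-x_{j+1})$ to $w_{j+2}$.

Let $N$ be a multiple of $n$ with $\gamma N\to2$. A period performs $\mathsf E_j\mathsf E_{j+3}$ for $j=1,\dots,N-1$, and the schedule repeats this period. Clearly $B=O(s)$. As $n\ge6$, the two blocks of a pair affect disjoint triples of nodes. We compute the limit of the period map in the variables $(x,u,\gamma w)$.

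The first pair produces the values $X_1=u_1-2\gamma w_1$ and $X_2=u_4-2\gamma w_4$. In each later block the first node has zero mass and $x=u$, so these values travel unchanged. After $n$ pairs, all mass is concentrated at the two nodes just ahead of them. Each further pair adds $X_1-X_2$ to the first mass and $X_2-X_1$ to the second.

The period ends with these masses at nodes 1 and 4. Each of these nodes holds one old message and $s$ new ones, so their values tend to $X_1$ and $X_2$.

The period map thus converges to a matrix whose range lies in a subspace parametrized by $u_1,u_4,\gamma w_1,\gamma w_4$. On that subspace, the sums $u_1+u_4$ and $\gamma(w_1+w_4)$ evolve with double eigenvalue one. The differences $u_1-u_4$ and $\gamma(w_1-w_4)$ evolve by
$$\begin{pmatrix}1&-2\\4&-7\end{pmatrix}.$$
So $-3-2\sqrt2$ is a simple dominant eigenvalue of the limit.

Take $x(0)=e_1$. The initial differences tend to $(1/2,0)$, which has a nonzero component along the dominant eigenvector. The maps of all periods after the first coincide, and the first has the same limit. By continuity of a simple eigenvalue and its spectral projection, the iterates are unbounded for all small $\gamma$. ∎

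## VIII. Conclusion

With instantaneous links and a common stepsize, the cost of uneven speeds in APPG is decided by the topology. Among connected undirected networks with at least six nodes, the stepsize threshold is inverse polylogarithmic in $B$ exactly for stars and complete graphs, and inverse polynomial otherwise. On the directed ring it is exponentially small.

We have not determined the exponent in Theorem 1(b), removed the factor $\log\log B$ in Theorem 1(a), or classified all graphs with fewer than six nodes. For convex local functions on stars and complete graphs with $n\ge6$, our bounds place the threshold between $cL^{-(n-2)}$ and $CL^{-1}$. Extending Theorem 2 to short positive delays also remains open.
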